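# Jumps, end points and asymptotically minimax estimation of band-limited regression in $\mathbf L_p$

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* Primary 62G05; Secondary 62G20.

*Key words and phrases.* Minimax risk, entire functions, wavelet method, boundary effect, Bessel kernel.

**Abstract**

A function consisting of $M$ band-limited pieces, each of bandwidth $W$ and bounded energy, is observed on $[0,1]$ in white noise of level $\sigma/\sqrt n$. Under quadratic loss, unknown jumps and the ends of the interval do not affect the minimax constant once $W$ exceeds a power of $\log n$. We show that this is false for every $\mathbf L_p$-loss with $2<p<\infty$. For fixed $M\ge3$ and $1\le W=o(n)$ we find the minimax risk with its exact constant: the jumps are negligible if and only if $W\gg n^{p/2-1}\log n$. For functions without jumps and $\log n\ll W\ll n$ we find the exact asymptotics for all $1\le p\le\infty$. In the uniform norm the end points are never negligible in this range, and they enter the constant through a Gaussian process with the Bessel kernel.

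## 1 Introduction

A sharp minimax theorem identifies the features of a problem that cost nothing asymptotically. In this paper we ask when jumps and end points are such features. The observations are
$$
\mathrm dX_n(t)=f(t)\,\mathrm dt+\frac{\sigma}{\sqrt n}\,\mathrm dw(t),\qquad t\in[0,1],
$$
where $w$ is a standard Wiener process and $n\to\infty$.

Let $\|\cdot\|$ be the norm of $\mathbf L_2(\mathbb R)$. Let $\mathcal E_W$ be the space of real functions in $\mathbf L_2(\mathbb R)$ with spectrum in $[-\pi W,\pi W]$. Following Golubev (1998), put
$$
\mathcal F^0(W,P)=\{f\in\mathcal E_W:\ \|f\|^2\le2\pi P\}.
$$
The class $\mathcal F^M(W,P)$ consists of the functions on $[0,1]$ that coincide with a member of $\mathcal F^0(W,P)$ on each interval of some partition into at most $M$ intervals. The partition is unknown. Throughout, $\sigma$, $P$ and $M$ are fixed and $W=W_n$ satisfies
$$
1\le W=o(n).\tag{1}
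$$
We study the minimax risks
$$
r_{n,p}^M=\inf_{\tilde f}\sup_{f\in\mathcal F^M(W,P)}\mathbf E_f\int_0^1|\tilde f-f|^p\,\mathrm dt,\qquad
r_{n,\infty}^M=\inf_{\tilde f}\sup_{f\in\mathcal F^M(W,P)}\mathbf E_f\sup_{[0,1]}|\tilde f-f| .
$$

If a band-limited function were observed on the whole line, the ideal low-pass filter would be unbiased, with variance $\sigma^2W/n$ at each point. Its risk on $[0,1]$ would be
$$
S_n=\mu_p\Big(\frac{\sigma^2W}{n}\Big)^{p/2},\qquad \mu_p=\mathbf E|\mathcal N(0,1)|^p .
$$
For $p=2$, Golubev (1998) showed that $r^1_{n,2}\sim S_n$ when $W\gg\log n\log W$. His main theorem says that for $W\gg\log^3n$ wavelet thresholding comes arbitrarily close to the same constant over $\mathcal F^M(W,P)$. (Since a jump can have height of order $\sqrt{PW}$, his Lemma 1 needs an additional factor $W$. A slowly growing number of extra resolution levels compensates for it. Our proofs do not use that paper.)

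We determine how far these statements extend to other losses. Under (1), the relation $r^M_{n,p}\sim S_n$ holds **if and only if** the condition in the last column is satisfied.

| pieces | loss | condition |
|---|---|---|
| $M=1$ | $1\le p<4$ | $W/\log n\to\infty$ |
| $M=1$ | $p=4$ | $W/(\log n\log\log n)\to\infty$ |
| $M=1$ | $4<p<\infty$ | $W/(\log n)^{p/2-1}\to\infty$ |
| $M\ge3$ | $2<p<4$ | $W/(n^{p/2-1}\log n)\to\infty$ |
| $M\ge3$ | $4\le p<\infty$ | never |

Thus the condition $W\gg\log^3n$ suffices for no $p>2$ when $M\ge3$. Without jumps it suffices exactly for $p\le8$. The table follows from asymptotic formulas for the risk, stated in Section 2.

Exact constants for non-quadratic losses are known in several problems where the boundary plays no role. See Korostelev (1993) and Donoho (1994) for Hölder classes in the uniform norm, and Golubev & Levit & Tsybakov (1996) and Guerre & Tsybakov (1998) for analytic classes. The closest work on end points is Ibragimov (2001). For fixed classes of analytic functions observed on an interval, he found the orders of the $\mathbf L_p$-risks and discovered the change of order at $p=4$. Here we obtain the constants, in a regime where the end points compete with a growing bandwidth. For $M=1$ and $p=2$ the problem reduces, by Pinsker (1980), to counting prolate spheroidal eigenvalues. Sharp counts are given in Kulikov & Dam Larsen (2026), and we claim no novelty in that case.

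Concerning jumps, Oudshoorn (1998) showed that they leave Pinsker's constant unchanged. For step functions, Li & Guo & Munk (2019) obtained $\mathbf L_p$-rates that are optimal up to logarithms. Brunel (2018) and Gao & Han & Zhang (2020) showed, for other losses, that a segment of unknown position costs a logarithmic factor. We know of no earlier exact constant for the cost of unknown jumps when $2<p<\infty$.

## 2 Main results

Write $\varepsilon=\sigma/\sqrt n$, $L=\log n$ and $H=\sqrt{2\pi PW}$. The Cauchy–Schwarz inequality gives
$$
|f^{(k)}(t)|\le(\pi W)^k\sqrt W\,\|f\|,\qquad f\in\mathcal E_W .\tag{2}
$$
In particular, $|f|\le H$ and $|f'|\le\pi WH$ on $\mathcal F^0(W,P)$. Put
$$
\ell=\frac{\varepsilon^2L}{H^2},\qquad D_n=\frac{(2H)^p\ell}{2}=(8\pi PW)^{p/2-1}\,\frac{2\sigma^2\log n}{n}.
$$
Note that $W\ell\asymp L/n$. The quantity $D_n$ is the loss caused by overlooking a notch of depth $2H$ and width $\ell/2$.

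Our estimator is a wavelet estimator with a local correction. Fix $h\in(0,1/3]$ and put $R=L^{1/4}$.

*The wavelet part.* Let $\varphi,\psi$ be real Meyer father and mother functions in the Schwartz class (see Daubechies (1992)), with $\hat\varphi(\xi)=1$ for $|\xi|\le\pi(1-h)$ and $\hat\varphi(\xi)=0$ for $|\xi|\ge\pi(1+h)$. Put $Q_j=2^jW/(1-h)$ and
$$
\varphi_k(t)=\sqrt{Q_0}\,\varphi(Q_0t-k),\qquad\psi_{jk}(t)=\sqrt{Q_j}\,\psi(Q_jt-k).
$$
Every $\psi_{jk}$ with $j\ge0$ is orthogonal to $\mathcal E_W$. Let $j_1$ be the least integer with $Q_{j_1}\ge1/(R\ell)$. With $\tilde\alpha_k=\int_0^1\varphi_k\,\mathrm dX_n$ and $\tilde\beta_{jk}=\int_0^1\psi_{jk}\,\mathrm dX_n$, set
$$
f_n^\circ=\sum_k\tilde\alpha_k\varphi_k+\sum_{0\le j<j_1}\sum_k\tilde\beta_{jk}\mathbf 1\{|\tilde\beta_{jk}|\ge t_n\}\psi_{jk},\qquad t_n=7\varepsilon\sqrt L .
$$

*The correction.* Divide $[0,1]$ into $\lceil1/(R^2\ell)\rceil$ equal *cells*, and each cell into $\lceil R^3\rceil$ equal *bins*. Let $f_n^\flat$ be the histogram: on each bin it equals the increment of $X_n$ divided by the length of the bin.

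A *window* is a closed interval $I$ formed by at most $\log L$ consecutive cells. Let $\bar X_I$ be the mean of $f_n^\flat$ over $I$, and let $\|\cdot\|_I$ be the norm of $\mathbf L_2(I)$. We *mark* $I$ if it contains $0$ or $1$, or if
$$
\|f_n^\flat-\bar X_I\|_I^2\ge\tau_I,\qquad
\tau_I=2(1+h)\varepsilon^2\times\begin{cases}\log n,&|\bar X_I|\ge2hH,\\ \log(nW),&|\bar X_I|<2hH.\end{cases}
$$
Let $U$ be the union of the marked windows. The estimator $f_n$ is the function $f_n^\flat\mathbf 1_U+f_n^\circ\mathbf 1_{U^c}$, truncated at $\pm H$. It depends neither on $M$ nor on $p$.

The marking rule combines block thresholding (Hall & Kerkyacharian & Picard (1998)) with scanning (Arias-Castro & Donoho & Huo (2005)). Its threshold is lower where the signal is large. This is possible because a function of bounded energy is large in few windows.

**Theorem 1** *Assume (1). Let $2<p<\infty$, $M\ge3$ and $m=\lfloor(M-1)/2\rfloor$. Then*
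$$
r^M_{n,p}=(1+o(1))\,(S_n+mD_n).
$$
*The maximal risk of $f_n$ over $\mathcal F^M(W,P)$ is at most $(1+C_ph+o(1))(S_n+mD_n)$, where $C_p$ depends only on $p$.*

We do not obtain the constant for $M=2$. In that case the theorem gives $r^2_{n,p}\le(1+o(1))(S_n+D_n)$, because $\mathcal F^2\subset\mathcal F^3$. On the other hand, moving a jump of height $H$ by $\varepsilon^2/H^2$ changes $f$ by at most $\varepsilon$ in $\mathbf L_2$. The two-point bound then gives $r^2_{n,p}\ge cD_n/\log n$. So even one jump is not negligible when $W=o(n^{p/2-1})$.

When there are no jumps, the smaller effect of the end points becomes visible. Let $J_0,J_1$ be the Bessel functions, and put
$$
B(x,y)=\int_0^1J_0(2\sqrt{xs})J_0(2\sqrt{ys})\,\mathrm ds,\qquad
\zeta=\sup_{x\ge0}\Big|\int_0^1J_0(2\sqrt{xs})\,\mathrm dw(s)\Big| .
$$
Up to scaling, $B$ is the Bessel kernel of random matrix theory (Tracy & Widom (1994)). Its diagonal is $B(x,x)=J_0^2(2\sqrt x)+J_1^2(2\sqrt x)$. Define
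$$
b_p(z)=\begin{cases}0,&1\le p<4,\\ 4\pi^{-2}z\log z,&p=4,\\ 2z^{p/2-1}\int_0^\infty B(x,x)^{p/2}\,\mathrm dx,&p>4.\end{cases}
$$

**Theorem 2** *Assume (1), and let $1\le p<\infty$. If $W/\log n\to\infty$, then*
$$
r^1_{n,p}=(1+o(1))\,S_n\Big(1+\frac{b_p(\log n)}{W}\Big).
$$
*If $W=O(\log n)$, then $\liminf r^1_{n,p}/S_n>1$.*

**Theorem 3** *Assume (1) and $W/\log n\to\infty$. Let $\zeta'$ be an independent copy of $\zeta$. Then $\mathbf E\zeta<\infty$ and*
$$
r^1_{n,\infty}=(1+o(1))\sqrt{\frac{\sigma^2W}{n}}\;\mathbf E\max\Big\{\sqrt{2\log W},\ \zeta\sqrt{\log n},\ \zeta'\sqrt{\log n}\Big\}.
$$

The three terms come from the interior and from the two ends. Since $\zeta$ is unbounded and $W\le n$ for large $n$, the risk exceeds the interior value $\sqrt{2\sigma^2W\log W/n}$ by a factor bounded away from one.

The table in Section 1 follows by applying Theorems 1 and 2 along subsequences, since $D_n/S_n\asymp n^{p/2-1}L/W$.

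## 3 Proof of Theorem 1

Below, $c$ and $C$ are positive constants that may depend on the fixed parameters, but not on $n$ or $f$. We take $n$ large and write $\|\cdot\|_p$ for the norm of $\mathbf L_p[0,1]$. The norm $\chi_d$ of a standard Gaussian vector in $\mathbb R^d$ satisfies
$$
\mathbf P\{\chi_d>\sqrt d+y\}\le \mathrm e^{-y^2/2},\qquad y>0.\tag{3}
$$

We start with Gaussian priors, which serve in all three theorems. For $\lambda>0$, give $\mathcal E_W$ the norm
$$
\|f\|_*^2=\int_0^1f^2\,\mathrm dt+\lambda^{-1}\|f\|^2 .
$$
Let $\Gamma$ be its reproducing kernel, and $\Gamma_V$ that of a subspace $V$. Recall that $\Gamma(t,t)$ and $\partial_1\partial_2\Gamma(t,t)$ are the maxima of $f(t)^2$ and $f'(t)^2$ over the unit ball. Recall also that increasing the norm decreases the kernel in the positive semidefinite order. Since $\|f\|_*^2\le(1+\lambda^{-1})\|f\|^2$, we have
$$
\Gamma(t,t)\ge W\lambda/(1+\lambda).\tag{4}
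$$

For a finite-dimensional $V\subset\mathcal E_W$ put $g(V,\lambda)=\varepsilon\sqrt\lambda\sum\xi_ie_i$. Here $(e_i)$ is an $\mathbf L_2(\mathbb R)$-orthonormal basis of $V$ and the $\xi_i$ are independent standard normal variables. Suppose that $f=g(V,\lambda)+u$, with $u$ independent of the $\xi_i$. Given $u$ and the data, $f$ is Gaussian with covariance $\varepsilon^2\Gamma_V$.

The lemma of Anderson (1955) says that shifting a centred Gaussian vector cannot increase the probability of a symmetric convex set. Hence, for every estimator and all $t_1,\dots,t_k\in[0,1]$,
$$
\mathbf P\Big\{\max_i|\tilde f(t_i)-f(t_i)|>y\Big\}\ge\mathbf P\Big\{\varepsilon\max_i|Y_V(t_i)|>y\Big\},\tag{5}
$$
where $Y_V$ is a centred Gaussian process with covariance $\Gamma_V$.

Call a pair $(V,\lambda)$ *admissible* if $\lambda(\dim V+L)=o(n)$. Put $\lambda_0=x_n/\log x_n$, where $x_n=n/(W+L)\to\infty$.

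**Lemma 1** *(a) Let $f=u+g$, where $u$ takes values in $\mathcal F^M(W,(1-\delta)^2P)$ for a fixed $\delta\in(0,1)$, and $g$ is a sum of one or two functions $g(V,\lambda)$ with admissible pairs. Then, for $1\le p\le\infty$ and every $A$, the Bayes risk of this prior is at most $r^M_{n,p}+O(n^{-A})$.*

*(b) For $\lambda=\lambda_0$ there is an admissible pair $(V_0,\lambda_0)$ such that $\Gamma_{V_0}(t,t)=(1+o(1))\Gamma(t,t)$ uniformly on $[0,1]$.*

Proof. (a) In the minimax problem we may restrict attention to estimators bounded by $H$. Their error is at most $2H+\sqrt W\|g\|$ at every point. If $\|g\|\le\delta\sqrt{2\pi P}$, then $f\in\mathcal F^M(W,P)$. By (3) and admissibility, the opposite event has probability smaller than any power of $n$. The moments of $\|g\|$ are bounded, so the Cauchy–Schwarz inequality proves the claim.

(b) Let $d=\lceil30W+3L\rceil$. Let $V_0$ be the $\mathbf L_2$-orthogonal complement in $\mathcal E_W$ of the functions vanishing to order $d$ at $0$. Then $\dim V_0\le d$, so the pair is admissible.

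Let $\|f\|_*=1$, so that $\|f\|\le\sqrt n$, and write $f=f_0+f_1$ with $f_0\in V_0$ and $f_1\perp V_0$. By Taylor's formula and (2),
$$
\sup_{[0,1]}|f_1|\le(\mathrm e\pi W/d)^d\sqrt W\,\|f\|\le n^{-2}.
$$
Since also $\|f_0\|\le\|f\|$, we get $\|f_0\|_*\le1+n^{-2}$ and $|f_0(t)|\ge|f(t)|-n^{-2}$. Now maximize over $f$ and use (4). □

For the lower bound we hide $m$ notches in a peak of nearly maximal height. The position of each notch has the single-spike prior familiar from sparse estimation (cf. Donoho & Johnstone (1994)).

**Lemma 2** *Under the assumptions of Theorem 1, $r^M_{n,p}\ge(1-o(1))(S_n+mD_n)$.*

Proof. Fix $\delta\in(0,1/2)$ and let
$$
b(t)=(1-\delta)H\,\frac{\sin\pi Wt}{\pi Wt}.
$$
Then $b\in\mathcal F^0(W,(1-\delta)^2P)$, and $b\ge(1-\delta)^2H$ on $[0,\delta/W]$. Place in $[0,\delta/W]$ disjoint intervals of length $\ell/2$, arranged in $m$ groups of $K\asymp n/L$ intervals each. Select one interval from each group, uniformly and independently. Let $u=-b$ on the selected intervals and $u=b$ elsewhere. This function has at most $2m+1\le M$ pieces. Take $f=u+g(V_0,\lambda_0)$ with independent terms.

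By (4), (5) and Lemma 1(b), the Bayes risk on $[\delta,1]$ is at least $(1-\delta-o(1))S_n$.

To bound the risk on $[0,\delta]$, reveal $g(V_0,\lambda_0)$ to the statistician. The groups then give independent problems. Consider one group $I_1,\dots,I_K$, with selected index $k^*$. Put $\theta_k=2\|b\|_{I_k}/\varepsilon$. Then
$$
\theta_k\le(1-\delta)\sqrt{2L},\qquad\int_{I_k}|2b|^p\,\mathrm dt\ge(1-\delta)^{2p}D_n .
$$
The sufficient statistics are $y_k=\theta_k\mathbf 1\{k=k^*\}+\xi_k$, with independent standard normal $\xi_k$. The posterior probabilities are $\pi_k=\mathcal L_k/\sum_i\mathcal L_i$, where $\mathcal L_k=\exp(\theta_ky_k-\theta_k^2/2)$.

Let $s=(1-\delta/2)\sqrt{2L}$. On $\{y_k\le s\}$ we have $\mathcal L_k\le \mathrm e^{s^2/2}=o(K)$. For $k=k^*$ this event has probability tending to one. For $k\ne k^*$ the variables $\mathcal L_k\mathbf 1\{y_k\le s\}$ are independent, with means $\mathbf P\{\xi_k\le s-\theta_k\}\to1$ and variances $o(K)$. By Chebyshev's inequality their sum exceeds $K/2$ with probability tending to one. Thus $\pi_{k^*}\to0$ in probability.

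At $t\in I_k$ the least posterior risk is $|2b(t)|^p\rho(\pi_k)$, where
$$
\rho(x)=\min_z\{x|1-z|^p+(1-x)|z|^p\}=\big(x^{-1/(p-1)}+(1-x)^{-1/(p-1)}\big)^{1-p}.
$$
We have $\rho(x)\le x$, and $\rho(x)/x\to1$ as $x\to0$. Therefore
$$
\mathbf E\sum_k\rho(\pi_k)=\mathbf E\big[\rho(\pi_{k^*})/\pi_{k^*}\big]\to1 .
$$
So each group contributes at least $((1-\delta)^{2p}-o(1))D_n$. Apply Lemma 1(a) and let $\delta\to0$. □

We turn to the estimator. Extend $f\in\mathcal F^M(W,P)$ by zero outside $[0,1]$. Let $\mathcal T$ consist of $0$, $1$ and the interior points of its partition. Three lengths are involved:
$$
\ell_1\sim\ell/R\ \ (\text{a bin}),\qquad \ell_2=1/Q_{j_1}\asymp R\ell,\qquad \ell_3\sim R^2\ell\ \ (\text{a cell}).
$$
Let $\beta_{jk}=\int f\psi_{jk}$, and let $\bar f_I$ be the mean of $f$ over $I$. Denote by $\Omega$ the event that
$$
|\tilde\beta_{jk}-\beta_{jk}|\le t_n/2\quad(0\le j<j_1,\ k\in\mathbb Z),\qquad|\bar X_I-\bar f_I|\le hH\quad(\text{all windows }I).
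$$

We check that $\Omega^c$ is negligible. The variance of $\tilde\beta_{jk}$ is $\varepsilon^2s_{jk}^2$, where $s_{jk}^2=\int_0^1\psi_{jk}^2\le1$ and $\sum_ks_{jk}^2\le CQ_j$. The inequality with index $(j,k)$ fails with probability at most $2\exp(-6L/s_{jk}^2)\le2s_{jk}^2n^{-6}$. There are $O(nW)$ windows, and the inequality for a window fails with probability at most $2\exp(-cLR^2)$. Hence
$$
\mathbf P(\Omega^c)=O(n^{-4})=o(\ell).\tag{6}
$$

Let $\Pi$ be the orthogonal projector onto the span of the $\varphi_k$ and the $\psi_{jk}$ with $0\le j<j_1$. It preserves $\mathcal E_W$. Its kernel integrates to one and is bounded by $C\ell_2^{-1}(1+|t-t'|/\ell_2)^{-2}$. The next lemma shows that the wavelet part estimates $\Pi f$ at almost the cost of a low-pass filter.

**Lemma 3** *We have $f_n^\circ=\Pi f+Z+e_n$, where $Z(t)$ is centred Gaussian with variance at most $\varepsilon^2W(1+h)/(1-h)$, and $\|e_n\|_p^p=o(D_n)$ uniformly on $\Omega$.*

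Proof. Let $Z=\varepsilon\sum_k\varphi_k\int_0^1\varphi_k\,\mathrm dw$. Its variance at $t$ is at most $\varepsilon^2\sum_k\varphi_k(t)^2$. By the Poisson formula,
$$
\sum_k\varphi(x-k)^2=\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\sum_l\hat\varphi(\xi+2\pi l)\mathrm e^{2\pi\mathrm ilx}\Big|^2\mathrm d\xi\le1+h .
$$
Indeed, the integrand equals $1$ for $|\xi|\le\pi(1-h)$ and is at most $2$ elsewhere.

The remainder $e_n$ is the thresholding error. On $\Omega$ its coefficients are at most $\frac32\min(|\beta_{jk}|,t_n)$ in absolute value. Within distance $\operatorname{dist}(k/Q_j,\mathcal T)$ of $k/Q_j$, the function $f$ coincides with a member of $\mathcal F^0(W,P)$, and that member is orthogonal to $\psi_{jk}$. Hence, for every $N$,
$$
|\beta_{jk}|\le C_NHQ_j^{-1/2}\big(1+Q_j\operatorname{dist}(k/Q_j,\mathcal T)\big)^{-N}.
$$
Put $\alpha=p/2-1$ and take $N>1/\alpha$. We use the standard inequality $\|\sum_kc_k\psi_{jk}\|_p^p\le CQ_j^{\alpha}\sum_k|c_k|^p$. Since $t_n=7H\sqrt\ell$, the $p$-th power of the norm of level $j$ of $e_n$ is at most
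$$
CQ_j^\alpha\, t_n^{p-\alpha}\sum_k|\beta_{jk}|^\alpha\le CH^p\ell\,(Q_j\ell)^{\alpha/2}.
$$
These bounds grow geometrically in $j$. The triangle inequality gives $\|e_n\|_p^p\le CD_nR^{-\alpha/2}$. □

Next we show that using the histogram on $U$ costs nothing to first order.

**Lemma 4** $\ \mathbf E\,\mathbf 1_\Omega\int_U|f_n^\flat-f|^p\,\mathrm dt=o(D_n)$.

Proof. Write $f_n^\flat=f^\flat+\eta$, where $f^\flat$ is the expectation. Treating the bins that meet $\mathcal T$ separately, we get
$$
\|f^\flat-f\|_p^p\le CH^p\big(\ell_1+(W\ell_1)^p\big)=o(D_n),\qquad\|f^\flat-f\|_I^2\le CH^2\ell_1=o(\varepsilon^2L)\tag{7}
$$
for every window $I$. Here we used $p>2$ and $\ell\ge cn^{-2}$.

The variance of $\eta(t)$ is $\varepsilon^2/\ell_1\sim H^2R^{-3}$. Put
$$
\nu_n=\ell_3(\log L)\,(H^2R^{-3})^{p/2}=o(D_n).
$$
The windows meeting $\mathcal T$ cover a set of measure $O(\ell_3\log L)$. The expected integral of $|\eta|^p$ over this set is $O(\nu_n)$.

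Now let $I$ be disjoint from $\mathcal T$. Then $\|f^\flat-\bar f_I\|_I\le\pi WH|I|^{3/2}=o(\varepsilon)$. The noise in $f_n^\flat-\bar X_I$ has norm $\varepsilon\chi_d$, with $d\le\lceil R^3\rceil\log L=o(L)$. Put $N_I=n$ if $|\bar f_I|\ge hH$, and $N_I=nW$ otherwise. On $\Omega$ we have $\tau_I\ge2(1+h)\varepsilon^2\log N_I$. So (3) gives
$$
\mathbf P\{\Omega,\ I\text{ is marked}\}\le N_I^{-1-h/2}.
$$
By Hölder's inequality with exponent $1+h/2$,
$$
\mathbf E\,\mathbf 1\{\Omega,\ I\text{ is marked}\}\int_I|\eta|^p\,\mathrm dt\le C\nu_n/N_I .
$$

It remains to show that $\sum_I1/N_I\le C$. There are $O(nW)$ windows in all. If $|\bar f_I|\ge hH$, then $\|f\|_I^2\ge h^2H^2\ell_3\ge cLR^2/n$. Almost every point lies in at most $(\log L)^2$ windows, and $\|f\|^2\le2\pi PM$. Hence there are only $o(n)$ such windows. □

The term $mD_n$ comes from the singularities that are not marked. Take a cell containing each point of $\mathcal T$, together with the adjacent cells, and let $\mathcal O$ be the union of these closed cells.

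**Lemma 5** *We have $\int_{[0,1]\setminus\mathcal O}|f-\Pi f|^p\,\mathrm dt=o(D_n)$ and*
$$
\mathbf E\,\mathbf 1_\Omega\int_{\mathcal O\setminus U}|f-\Pi f|^p\,\mathrm dt\le(1+3h)^p\,mD_n+o(S_n+D_n).
$$

Proof. Subtracting from $f$ the band-limited function that agrees with it near $t$, we see that
$$
|f(t)-\Pi f(t)|\le CH\big(1+\operatorname{dist}(t,\mathcal T)/\ell_2\big)^{-1}.
$$
Consequently
$$
\|f-\Pi f\|_p^p\le CRD_n,\qquad\int_{\operatorname{dist}(t,\mathcal T)\ge\ell_3/2}|f-\Pi f|^p\,\mathrm dt\le CR^{2-p}D_n .\tag{8}
$$
This proves the first claim.

Each component of $\mathcal O$ has at most $3(M+1)$ cells, so it is a window. The components containing $0$ or $1$ lie in $U$. Let $I$ be any other component. It contains the $\ell_3$-neighbourhood of $\mathcal T\cap I$. Put $g=(f-\bar f_I)\mathbf 1_I$ and
$$
\bar\tau_I=2(1+h)\varepsilon^2\times\begin{cases}\log n,&|\bar f_I|>3hH,\\ \log(nW),&|\bar f_I|\le3hH.\end{cases}
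$$
On $\Omega$ we have $\tau_I\le\bar\tau_I$.

Suppose first that $\|g\|^2>(1+h)\bar\tau_I$. Projecting on the direction of $f^\flat-\bar f_I$ and using (7), we obtain
$$
\|f_n^\flat-\bar X_I\|_I\ge\|g\|-o(\varepsilon\sqrt L)+\varepsilon\xi
$$
with a standard normal $\xi$. Hence $\mathbf P\{\Omega,\ I\text{ is not marked}\}\le n^{-c}$. By (8), the contribution of $I$ is $o(D_n)$.

Suppose now that $\|g\|^2\le(1+h)\bar\tau_I$, so that $\|g\|^2\le CH^2\ell$. Within distance $\ell_3/2$ of $\mathcal T\cap I$, the properties of the kernel of $\Pi$ give
$$
f-\Pi f=g-\Pi g+O(H/R).
$$
The $p$-th power of the last term has integral $O(R^{2-p}D_n)$ there. By Young's inequality,
$$
\|\Pi g\|_p^p\le C\ell_2^{1-p/2}\|g\|^p\le CR^{1-p/2}D_n .
$$
Together with (8), this yields $\int_I|f-\Pi f|^p\le\|g\|_p^p+o(D_n)$. Furthermore,
$$
\|g\|_p^p\le(H+|\bar f_I|)^{p-2}\|g\|^2\le(1+3h)^pD_n',\qquad D_n'=\max\{D_n,\ 2H^{p-2}\varepsilon^2\log(nW)\}.
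$$

If $I$ contains only one point of $\mathcal T$, more is true. Each side of that point has length at least $\ell_3$, and $g$ varies by at most $\pi WH|I|$ on each side. So $\sup|g|\le\|g\|\ell_3^{-1/2}+\pi WH|I|=o(H)$, and $\|g\|_p^p=o(D_n)$. There are at most $M-1$ interior points in $\mathcal T$. Hence at most $m$ of the components under consideration contain two or more of them.

Finally we compare $D_n'$ with $D_n$. We always have $D_n'\le2D_n$. If $D_n'>D_n$, then
$$
\log W>(2^{p-2}-1)L\ge(p-2)L\log2 .
$$
Since $\log2>1/2$, this forces $D_n/S_n\le n^{-c}$. Thus $D_n'\le D_n+o(S_n)$. □

Proof of Theorem 1. The lower bound is Lemma 2. For the upper bound, the loss of $f_n$ is at most $(2H)^p$, so by (6) the event $\Omega^c$ contributes $o(D_n)$. Truncation at $\pm H$ does not increase the error. Therefore $|f_n-f|\le F_1+F_2$ on $[0,1]$, where
$$
F_1=|Z|\mathbf 1_{\mathcal O^c}+|f-\Pi f|\mathbf 1_{\mathcal O\setminus U},
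$$
$$
F_2=|Z|\mathbf 1_{\mathcal O}+|f-\Pi f|\mathbf 1_{\mathcal O^c}+|e_n|+|f_n^\flat-f|\mathbf 1_U .
$$
The set $\mathcal O$ is not random and its measure tends to zero. So Lemmas 3–5 give $\mathbf E\mathbf 1_\Omega\|F_2\|_p^p=o(S_n+D_n)$. The two terms of $F_1$ have disjoint supports, and hence
$$
\mathbf E\mathbf 1_\Omega\|F_1\|_p^p\le\Big(\frac{1+h}{1-h}\Big)^{p/2}S_n+(1+3h)^pmD_n+o(S_n+D_n).
$$
All the estimates are uniform in $f$. Minkowski's inequality proves the bound for $f_n$, and $h$ is arbitrary. □

## 4 Proofs of Theorems 2 and 3

Both theorems depend on the behaviour of $\Gamma$ near an end point. We first study the half-line, where the kernel can be computed. Let $G$ be the reproducing kernel of $\mathcal E_W$ for the squared norm $\int_0^\infty f^2+\lambda^{-1}\|f\|^2$. Put
$$
\Lambda=\log(1+\lambda),\qquad a=W\Lambda .
$$
The Wiener–Hopf factorization used below is classical, and $G(0,0)=a$ is the filtering formula of Yovits & Jackson (1955). We need estimates that are uniform as $\lambda\to\infty$. They follow from the fact that $G(t,t)$ is proportional to the energy of a solution of the Coulomb wave equation.

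**Lemma 6** *Let $\Lambda\ge\pi$. Then $G(t,t)$ is non-increasing on $[0,\infty)$ and $G(0,0)=a$. With absolute constants,*
$$
G(t,t)=\frac{\lambda W}{1+\lambda}\sqrt{1+\frac{\Lambda}{\pi^2Wt}}\ \exp\big(O((at)^{-1/2})\big),\qquad at\ge1,\tag{9}
$$
$$
\partial_1\partial_2G(t,t)\le CG(t,t)^3,\qquad t\ge0 .\tag{10}
$$
*As $\lambda\to\infty$, $\ a^{-1}G(x/a,y/a)\to B(x,y)$ locally uniformly in $x,y\ge0$.*

Proof. By scaling we may take $W=1/\pi$, so that the band is $[-1,1]$ and $a=\Lambda/\pi\ge1$.

*The kernel.* Let $T$ be the restriction map from $\mathcal E_W\subset\mathbf L_2(\mathbb R)$ to $\mathbf L_2(0,\infty)$. The operator on $\mathbf L_2(0,\infty)$ with kernel $G$ is
$$
T(T^*T+\lambda^{-1})^{-1}T^*=\mathrm{Id}-(\mathrm{Id}+\lambda TT^*)^{-1}.
$$
For $\operatorname{Re}z>0$ define
$$
\Phi(z)=\exp\Big(-\frac a2\int_{-1}^1\frac{\mathrm d\xi}{z-\mathrm i\xi}\Big)=\exp\big(-a\arctan(1/z)\big).
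$$
Both $\Phi$ and $1/\Phi$ are bounded and analytic, and $|\Phi(\mathrm i\xi)|^{-2}=1+\lambda\mathbf 1\{|\xi|\le1\}$ almost everywhere. Also, $1-\Phi$ is analytic at infinity with leading term $a/z$. Hence $1-\Phi$ is the Laplace transform of a real function $\gamma\in\mathbf L_2(0,\infty)$. This function is entire of exponential type, and $\gamma(0)=a$.

Let $\mathcal Ag=g-\gamma*g$ on $\mathbf L_2(0,\infty)$. This operator multiplies Laplace transforms by $\Phi$, so it is invertible. By Parseval's formula, $\langle(\mathrm{Id}+\lambda TT^*)g,g\rangle=\|\mathcal A^{-1}g\|^2$. Thus $G$ is the kernel of $\mathrm{Id}-\mathcal A\mathcal A^*$:
$$
\begin{aligned}
G(x,y)&=\gamma(|x-y|)-\int_0^{\min(x,y)}\gamma(x-s)\gamma(y-s)\,\mathrm ds\\
&=\frac{\lambda}{1+\lambda}\,\frac{\sin(x-y)}{\pi(x-y)}+\int_0^\infty\gamma(x+s)\gamma(y+s)\,\mathrm ds .
\end{aligned}\tag{11}
$$
The second line follows by Fourier inversion of $1-|\Phi(\mathrm i\xi)|^2=\frac{\lambda}{1+\lambda}\mathbf 1\{|\xi|\le1\}$. So $v(x)=G(x,x)$ satisfies
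$$
v(0)=a,\qquad v'=-\gamma^2,\qquad v(\infty)=\frac{\lambda}{\pi(1+\lambda)} .
$$

*The diagonal.* The function $u(x)=x\gamma(x)$ has Laplace transform $\Phi'$. The identity $(1+z^2)\Phi'=a\Phi$ therefore becomes
$$
u''+\omega^2u=0,\qquad\omega(x)=\sqrt{1+a/x},\qquad u(0)=0,\quad u'(0)=a .
$$
The energy $E=u'^2+\omega^2u^2$ satisfies $E(0)=a^2$ and $E'=-a\gamma^2$. Hence $E=av$.

Put
$$
q=(1/\omega)'=\tfrac12\,a\,x^{-1/2}(x+a)^{-3/2}.
$$
This function decreases to zero, and $q\le\frac12(ax)^{-1/2}$. For $F=E/\omega-quu'$, differentiation gives $F'=-q'uu'$. Moreover, $|uu'|\le E/(2\omega)$. So for $ax\ge1$ we have $|F\omega/E-1|\le q/2\le1/4$ and $|(\log F)'|\le|q'|$. Integrating from $x$ to $\infty$ gives $v(x)=v(\infty)\,\omega(x)\,\mathrm e^{O(q(x))}$, which is (9).

*The derivative.* By (11), $\partial_1\partial_2G(x,x)\le1+\int_x^\infty\gamma'^2$. If $ax\ge1$, then $\omega x\ge1$ and
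$$
|\gamma'|\le|u'|/x+|u|/x^2\le2\sqrt E/x .
$$
Since $E$ is non-increasing, $\int_x^\infty\gamma'^2\le4av(x)/x\le4\omega^2v\le Cv^3$.

On $[0,1/a]$ we have $|u'|\le a$, hence $|\gamma|\le a$ and $|u''|=(x+a)|\gamma|\le2a^2$. From $\gamma(x)=\int_0^1u'(sx)\,\mathrm ds$ we get $|\gamma'|\le a^2$, and so $\int_0^{1/a}\gamma'^2\le a^3$. On this interval $v\ge v(1/a)\ge ca$. This proves (10).

*The limit.* The kernels $a^{-1}G(x/a,y/a)$ are bounded by one, and by (10) they are uniformly Lipschitz. For $z>0$ the function $\mathrm e^{-zx}$ is an eigenfunction of $\mathcal A^*$ with eigenvalue $\Phi(z)$. So the double Laplace transforms of these kernels are
$$
\frac{1-\Phi(az)\Phi(az')}{z+z'}\ \longrightarrow\ \frac{1-\mathrm e^{-1/z-1/z'}}{z+z'}=\int_0^1\frac{\mathrm e^{-s/z}}{z}\,\frac{\mathrm e^{-s/z'}}{z'}\,\mathrm ds .
$$
Since $\mathrm e^{-s/z}/z$ is the transform of $J_0(2\sqrt{xs})$, the limit is the transform of $B$. The Arzelà–Ascoli theorem and uniqueness of Laplace transforms complete the proof. □

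To pass to the interval we use a band-limited cut-off. Note that $\Gamma(1-t,1-t')=\Gamma(t,t')$, and that $\Gamma-G$ is positive semidefinite.

**Lemma 7** *Let $W/L\to\infty$, $\lambda\to\infty$ and $\lambda\le n^2$. Then, uniformly on $[0,1/2]$,*
$$
\Gamma(t,t)=(1+o(1))G(t,t),\qquad\partial_1\partial_2\Gamma(t,t)\le CG(t,t)^3 .
$$
*For fixed $x,y\ge0$ we have $a^{-1}\Gamma(x/a,y/a)\to B(x,y)$ and $a^{-1}\Gamma(x/a,1-y/a)\to0$.*

Proof. Let $N=\lceil2L\rceil$, and let $\kappa$ be the probability density proportional to $(\sin(8t)/(8t))^{2N}$. It is bounded by $C\sqrt N$, and its mass outside $[-1/4,1/4]$ is at most $C\sqrt N4^{-N}\le n^{-2}$.

Put $\Theta=\mathbf 1_{[-1,3/4]}*\kappa$. Then $0\le\Theta\le1$ and $|\Theta'|\le C\sqrt L$. Also, $\Theta\ge1-n^{-2}$ on $[0,1/2]$ and $\Theta\le n^{-2}$ on $[1,\infty)$. The spectrum of $\Theta$ lies in $[-16N,16N]$.

For $f\in\mathcal E_W$ it follows that $\Theta f\in\mathcal E_{W+11L}$ and
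$$
\int_0^\infty(\Theta f)^2\,\mathrm dt+(2\lambda)^{-1}\|\Theta f\|^2\le\|f\|_*^2 .
$$
Let $\tilde G$ be the half-line kernel with parameters $W+11L$ and $2\lambda$. If $\|f\|_*\le1$, then
$$
(\Theta f)(t)^2\le\tilde G(t,t),\qquad(\Theta f)'(t)^2\le C\tilde G(t,t)^3 .
$$

We claim that $\tilde G(t,t)/G(t,t)\to1$ uniformly in $t\ge0$. For $at\le A$ this follows from the limit in Lemma 6, since $B(x,x)$ is continuous and positive. For $at\ge A$ the ratio is $1+o(1)+O(A^{-1/2})$ by (9). As $A$ is arbitrary, the claim holds. Together with $\Gamma(t,t)\ge G(t,t)\ge W/2$, it proves the first two assertions.

The diagonal of $\Gamma-G$ is thus $o(a)$ on $[0,1/2]$, and by the symmetry of $\Gamma$ it is $O(a)$ on $[0,1]$. By the Cauchy–Schwarz inequality, $(\Gamma-G)(x/a,t)=o(a)$ uniformly in $t\in[0,1]$. It remains to use the limit in Lemma 6 and the bound
$$
G(x/a,1-y/a)^2\le a\,G(1/2,1/2)=O(aW)=o(a^2).\qquad\square
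$$

Both upper bounds are attained by the linear estimator
$$
\hat f(t)=\int_0^1\Gamma(t,s)\,\mathrm dX_n(s),\qquad\lambda=nL .
$$
By the reproducing property its bias is $-\lambda^{-1}\int_{\mathbb R}\Gamma(t,s)f(s)\,\mathrm ds$. Since $\lambda^{-1}\|\Gamma(t,\cdot)\|^2\le\Gamma(t,t)$, we have on $\mathcal F^0(W,P)$
$$
|\mathbf E\hat f(t)-f(t)|\le\sqrt{2\pi P\,\Gamma(t,t)/\lambda}=o(\varepsilon)\sqrt{\Gamma(t,t)} .\tag{12}
$$
The covariance of $\hat f$ is $\varepsilon^2\int_0^1\Gamma(t,s)\Gamma(t',s)\,\mathrm ds$. It is at most $\varepsilon^2\Gamma$ in the positive semidefinite order.

Proof of Theorem 2. Put $\mathcal I(\lambda)=\int_0^1(\Gamma(t,t)/W)^{p/2}\,\mathrm dt$. The prior $g(V_0,\lambda_0)$, Lemma 1 and (5) give a lower bound, and $\hat f$ gives an upper bound:
$$
(1-o(1))\,\mathcal I(\lambda_0)\le r^1_{n,p}/S_n\le(1+o(1))\,\mathcal I(nL).\tag{13}
$$

If $W=O(L)$, then $\Lambda\sim L$ for $\lambda=\lambda_0$. By (9), for all $t\in[0,1]$,
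$$
\Gamma(t,t)\ge G(1,1)=(1+o(1))W\sqrt{1+\Lambda/(\pi^2W)}\ge(1+c)W .
$$
This proves the second assertion.

Let now $W/L\to\infty$, and let $\lambda$ be $\lambda_0$ or $nL$. By symmetry and Lemma 7,
$$
\mathcal I(\lambda)\sim2\int_0^{1/2}(G(t,t)/W)^{p/2}\,\mathrm dt .
$$
For $t\ge\Lambda/W$ the integrand is bounded, and it tends to one at each fixed $t>0$. This range therefore contributes $1+o(1)$. After the substitution $x=at$, the remaining range contributes
$$
\frac{2\Lambda^{p/2-1}}{W}\int_0^{\Lambda^2}g_\lambda(x)^{p/2}\,\mathrm dx,\qquad g_\lambda(x)=a^{-1}G(x/a,x/a).
$$
By Lemma 6, $g_\lambda\le1$ and $g_\lambda(x)\to B(x,x)$. For $1\le x\le\Lambda^2$,
$$
g_\lambda(x)=\frac{\lambda}{1+\lambda}\sqrt{\Lambda^{-2}+\frac1{\pi^2x}}\ \mathrm e^{O(x^{-1/2})}\le Cx^{-1/2}.
$$

For $p<4$ the contribution is thus $O(\Lambda/W)=o(1)$. For $p=4$ the integral is asymptotic to $2\pi^{-2}\log\Lambda$. For $p>4$ it tends to $\int_0^\infty B(x,x)^{p/2}\,\mathrm dx$ by dominated convergence. In all cases,
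$$
\mathcal I(\lambda)\sim1+b_p(\Lambda)/W .
$$
When $W\le L^p$, both values of $\lambda$ give $\Lambda\sim L$. When $W>L^p$, both $b_p(\Lambda)/W$ and $b_p(L)/W$ tend to zero. So both sides of (13) are asymptotic to $1+b_p(L)/W$. □

For the uniform norm we need a bound of Rice type.

**Lemma 8** *Let $Y$ be a centred, continuously differentiable Gaussian process on an interval $I$. Suppose that $\operatorname{Var}Y(t)\le s^2$ and $\operatorname{Var}Y'(t)\le Cs^6$. Then*
$$
\mathbf E\Big[\sup_I|Y|-s\sqrt{2\log(2+|I|s^2)}\Big]_+\le C's ,
$$
*where $C'$ depends only on $C$.*

Proof. For $\theta\ge1$ and $t_0\in I$,
$$
\sup_I\mathrm e^{\theta Y/s}\le\mathrm e^{\theta Y(t_0)/s}+\frac\theta s\int_I|Y'|\,\mathrm e^{\theta Y/s}\,\mathrm dt .
$$
A Gaussian change of measure gives $\mathbf E|Y'|\mathrm e^{\theta Y/s}\le(1+\theta)\mathrm e^{\theta^2/2}\sqrt{\operatorname{Var}Y'}$. By Markov's inequality,
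$$
\mathbf P\Big\{\sup_I|Y|>\theta s\Big\}\le C''\theta^2(2+|I|s^2)\,\mathrm e^{-\theta^2/2}.
$$
Integrating over $\theta\ge1+\sqrt{2\log(2+|I|s^2)}$ proves the lemma. □

Proof of Theorem 3. Passing to a subsequence, we may assume that $\sqrt{2\log W/L}\to z\in[0,\sqrt2]$. We must show that
$$
\frac{r^1_{n,\infty}}{\varepsilon\sqrt{WL}}\to\mathbf E\max\{z,\zeta,\zeta'\}.\tag{14}
$$

*Upper bound.* Take $\lambda=nL$, so that $a\sim WL$. Let $Y$ be a centred Gaussian process with covariance $\Gamma$; it has smooth paths. By (12), the covariance bound and Jensen's inequality, the risk of $\hat f$ is at most
$$
\varepsilon\,\mathbf E\sup_{[0,1]}|Y|+o(\varepsilon\sqrt a).
$$
Fix $A=2^{j_0}\ge1$. We cover $[0,1/2]$ by three zones and treat $[1/2,1]$ symmetrically.

On $[\Lambda^3/a,1/2]$, if this zone is not empty, (9) and Lemma 7 give $\Gamma(t,t)=(1+o(1))W$. By Lemma 8 and $\log W\le L$, the supremum over this zone satisfies
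$$
\mathbf E\big[\sup|Y|-\sqrt{2W\log W}\big]_+=o(\sqrt a).
$$

On $[2^j/a,2^{j+1}/a]\cap[0,1/2]$, with $A\le2^j\le\Lambda^3$, we have
$$
\Gamma(t,t)\le Ca\sqrt{\Lambda^{-2}+2^{-j}}\le Ca2^{-j/3}.
$$
By Lemma 8, the expected supremum of $|Y|$ over all these intervals is at most
$$
C\sqrt a\sum_{j\ge j_0}\sqrt{j+1}\,2^{-j/6}.\tag{15}
$$

Finally, consider the processes $a^{-1/2}Y(x/a)$ and $a^{-1/2}Y(1-x/a)$ for $x\in[0,A]$. By Lemma 7, their values and derivatives have bounded variances. Hence they are tight in $C[0,A]$, and their suprema have bounded second moments. By the same lemma they converge jointly to two independent processes with covariance $B$.

This convergence holds for every $A$. Together with (15) for $j_0=0$, it shows that $\mathbf E\zeta<\infty$. Combining the three zones and letting $j_0\to\infty$, we obtain the upper bound in (14).

*Lower bound.* Now let $\Gamma$, $a$ and $Y$ correspond to $\lambda_1=n/L^2$. Again $a\sim WL$. Fix $x_1,\dots,x_k\ge0$, and let $t_1,\dots,t_{2k}$ be the points $x_i/a$ and $1-x_i/a$. Define
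$$
V_1=\operatorname{span}\{\Gamma(\cdot,t_i):\ i\le2k\},\qquad
V_2=\operatorname{span}\Big\{\frac{\sin\pi(Wt-l)}{\pi(Wt-l)}:\ l\in\mathbb Z,\ 0\le l\le W\Big\}.
$$
The pairs $(V_1,\lambda_1)$ and $(V_2,\lambda_0)$ are admissible. Take $f=g(V_1,\lambda_1)+g(V_2,\lambda_0)$ with independent terms. For an arbitrary estimator put
$$
\Delta=\frac{\sup_{[0,1]}|\tilde f-f|}{\varepsilon\sqrt a}.
$$

First apply (5) to the pair $(V_2,\lambda_0)$ at the points $l/W$. The reproducing kernel of $V_2$ in $\mathbf L_2(\mathbb R)$ equals $W$ times the identity matrix at these points. As in (4), the covariance matrix in (5) is therefore at least $W\lambda_0/(1+\lambda_0)$ times the identity. By Anderson's lemma, the maximum in (5) is stochastically at least that of $\lfloor W\rfloor+1$ independent normal variables with this variance. Consequently
$$
\mathbf P\{\Delta>y\}\to1\qquad\text{for every }y<z,
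$$
uniformly over estimators.

Next apply (5) to the pair $(V_1,\lambda_1)$. Since $V_1$ contains the functions $\Gamma(\cdot,t_i)$, we have $\Gamma_{V_1}(t_i,t_j)=\Gamma(t_i,t_j)$. Hence
$$
\mathbf P\{\Delta>y\}\ge\mathbf P\Big\{a^{-1/2}\max_i|Y(t_i)|>y\Big\}\qquad\text{for all }y .
$$

Integrate the first bound over $(0,z)$ and the second over $(z,\infty)$. Lemma 7 and Fatou's lemma give
$$
\liminf_{n\to\infty}\ \inf_{\tilde f}\mathbf E\Delta\ge\mathbf E\max\Big\{z,\ \max_i|Y_B(x_i)|,\ \max_i|\tilde Y_B(x_i)|\Big\},
$$
where $Y_B$ and $\tilde Y_B$ are independent centred Gaussian processes with covariance $B$. Apply Lemma 1(a), and let $\{x_i\}$ increase to a dense subset of $[0,\infty)$. This proves (14). □
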